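\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rank}{rank}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathbb L}
\newcommand{\E}{\mathbb E}
\newcommand{\pto}{\underset{p}{\to}}
\newcommand{\dto}{\underset{d}{\to}}

\title{A short proof of the variance-ratio limit theorem for\\ fractionally cointegrated curve time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

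\begin{abstract}
We give a short, self-contained proof of Seo and Shang's limit theorem for the variance-ratio test in fractionally cointegrated curve time series, and correct a misprint in the limit. The proof combines one inequality for projections with the classical central limit and ergodic theorems. It needs neither convergence of the estimated eigenspaces nor rates for fractional product moments. Two moments suffice, and no eigenvalue gap is required.

\medskip
\noindent\textbf{MSC2020 subject classifications:} Primary 62M10; secondary 60F17.

\noindent\textbf{Keywords and phrases:} fractional cointegration, functional data, variance ratio, singular values, limit theorems.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Time series of curves, such as yield curves and age-specific mortality rates, often owe their nonstationarity to a few stochastic trends. The number of trends is one of the first things to be determined from such data. A framework for cointegration in a Hilbert space is given by \cite{BSS}, and methods based on functional principal components are developed by \cite{CKP} for unit roots and by \cite{LRS} for fractional orders of integration.

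Variance-ratio tests count trends by comparing the variance of a series with that of a cumulated version of it. For vector time series, \cite{Breitung} uses partial sums and \cite{Nielsen} uses fractional partial sums. Curves with unit roots are treated by \cite{NSS}. Seo and Shang \cite{SS} cover fractionally cointegrated curves by computing the ratios from the first $K$ principal component scores. Their main result, Proposition~4.2, says that if there are $q<K$ trends, then $q$ normalized ratios converge in distribution and the others diverge.

The proof in \cite{SS}, which is the only one we know of, has three stages. A functional central limit theorem in $D[0,1]$ is taken from \cite[Proposition~2.1]{LRS}. The leading $K$-dimensional eigenspace of the sample covariance operator is then shown to converge, by means of an eigenvalue gap and the perturbation lemmas of \cite{Bosq}. Finally, two $2\times2$ operator matrices are analyzed block by block. This last stage uses three product-moment rates from \cite[Lemma~6]{Nielsen}, with separate cases according to the memory of the cumulated stationary component.

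We avoid the second and third stages by regarding the scores as functions of time. The ratios depend only on how fractional integration acts on the span of these functions. Fractional integration is a compact operator on $L^2[0,1]$, and stationary paths converge weakly to zero in that space, so only the span of the trends survives in the limit. An elementary inequality (Lemma~\ref{lem:proj}) makes this precise. The first stage is then needed only in $L^2[0,1]$, where we prove it directly.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} describes the model. The limit theorem is stated and compared with earlier work in Section~\ref{sec:stat}. Section~\ref{sec:concl} concludes, and the proofs are in Appendix~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

The observations lie in a real separable Hilbert space $\HH$. Functions of rescaled time lie in $\LL=L^2[0,1]$. We write $x\otimes y$ for the map $\langle x,\cdot\rangle y$. Norms and convergence of operators refer to the operator norm, and all projections are orthogonal. The letter $C$ denotes a constant that may change from line to line.

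The $j$-th largest singular value of a compact operator $A$ is $\sigma_j(A)=\inf\{\|A-F\|:\rank F<j\}$. It follows that
\begin{equation}\label{eq:sv}
|\sigma_j(A)-\sigma_j(B)|\le\|A-B\|,\qquad \sigma_j(AF)\le\sigma_j(A)\|F\|.
\end{equation}

\begin{definition}[Fractional sums and integrals]
For $\delta>0$, let $\pi_j(\delta)=\Gamma(j+\delta)/\{\Gamma(\delta)\Gamma(j+1)\}$ for $j\geq0$ and $k_\delta(u)=u^{\delta-1}/\Gamma(\delta)$ for $u>0$, both being zero otherwise. For a sequence $x_t$ and $f\in\LL$, put
\[
\Delta_+^{-\delta}x_t=\sum_{j=0}^{t-1}\pi_j(\delta)x_{t-j},\qquad J^\delta f(s)=\int_0^1k_\delta(s-r)f(r)\,dr .
\]
For $\delta>1/2$ and a standard Brownian motion $W$, the type II fractional Brownian motion is $W_\delta(s)=\int_0^1k_\delta(s-r)\,dW(r)$.
\end{definition}

By Stirling's formula, $\pi_j(\delta)\sim k_\delta(j)$, and so $\pi_j(\delta)\le C(j+1)^{\delta-1}$ for $j\ge0$. The beta integral gives $J^\alpha J^\delta=J^{\alpha+\delta}$ and, by the stochastic Fubini theorem, $J^\alpha W_\delta=W_{\delta+\alpha}$. Each $J^\delta$ is injective, since $J^{n-\delta}J^\delta$ is $n$-fold integration for any integer $n>\delta$.

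Besides the central limit theorem for i.i.d.\ vectors, the continuous mapping theorem and Prokhorov's theorem, we use two textbook results.
\begin{itemize}
\item \emph{Ergodic theorem} \cite[Section~4.2]{Krengel}. The averages of a stationary, ergodic and integrable sequence in a separable Hilbert space converge almost surely to its mean.
\item \emph{Approximation theorem} \cite[Theorem~3.2]{Billingsley}. In a separable Banach space, suppose that $x_{m,T}\dto x_m$ for each $m$, that $x_m\dto x$, and that $\lim_m\limsup_T\mathbb P(\|y_T-x_{m,T}\|>\epsilon)=0$ for all $\epsilon>0$. Then $y_T\dto x$.
\end{itemize}

\section{Curve time series with fractional trends}\label{sec:model}

We work with a model that contains the one in \cite{SS}.

\begin{assumption}\label{ass}
There is a projection $P$ of rank $q<\infty$ such that $Z_t=\mu+U_t+V_t$ for $t\geq1$, where $\mu\in\HH$ may be random and the following conditions are met.
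\begin{enumerate}
\item[(a)] $U_t=\Delta_+^{-d}PX_t$, where $d>1/2$ and $X_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$. The $\varepsilon_t$ are i.i.d.\ in $\HH$, with mean zero, $\E\|\varepsilon_t\|^2<\infty$ and positive definite covariance $C_\varepsilon$.
\item[(b)] The bounded operators $\psi_j$ satisfy $\sum_j j\|\psi_j\|^2<\infty$, the series $\Psi=\sum_j\psi_j$ converges, and $\rank P\Psi=q$.
\item[(c)] $V_t$ is a strictly stationary ergodic sequence in $\ran(I-P)$, with mean zero and $\E\|V_t\|^2<\infty$.
\end{enumerate}
\end{assumption}

The dependence between $U_t$ and $V_t$ is unrestricted. We denote the eigenvalues of $\E[V_t\otimes V_t]$ by $\lambda_1\ge\lambda_2\ge\cdots$.

\begin{remark}\label{rem:model}
Assumption~1 of \cite{SS} is the special case $d=d_N\in(1/2,3/2)$, $q=q_N$ and
\[
V_t=\sum_{j\ge0}b_j\varepsilon_{t-j},\qquad b_j=\sum_{i=0}^j\pi_{j-i}(d_S)(I-P)\psi_i,\qquad 0\le d_S<1/2,
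\]
with $\pi_j(0)=1\{j=0\}$ and with more than $\max\{4,2/(2d-1)\}$ moments. Their initial value $PY_0$ is absorbed in $\mu$. As in that paper, $q_N$ is the dimension of the nonstationary subspace $\ran P$; see its Section~3 and Proposition~4.1(ii).

To check (c), note that $(\pi_j(d_S))\in\ell^r$ for some $r\in(1,2)$. By (b) and H\"older's inequality, $(\|\psi_j\|)\in\ell^p$ for every $p>1$. Young's inequality with $1/p+1/r=3/2$ gives $\sum_j\|b_j\|^2<\infty$. Thus $V_t$ is centered and square integrable. It is stationary and ergodic because it is a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\ldots)$.
\end{remark}

\section{Inference on the number of trends}\label{sec:stat}

A bar denotes demeaning, so that $\bar x_t=x_t-T^{-1}\sum_{i=1}^Tx_i$ for a sequence and $\bar f=f-\int_0^1f$ for a function of time. Let $\hat\mu_1\ge\hat\mu_2\ge\cdots$ be the eigenvalues of $\widehat C=T^{-1}\sum_{t=1}^T\bar Z_t\otimes\bar Z_t$. Let $\hat v_1,\hat v_2,\ldots$ be corresponding orthonormal eigenvectors, with ties resolved in any measurable way, and put $\widehat P_K=\sum_{j\le K}\hat v_j\otimes\hat v_j$.

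\subsection{The variance-ratio limit theorem}

Fix $\alpha>0$, let $\widetilde Z_t=\Delta_+^{-\alpha}\bar Z_t$, and define
\[
A_T=\sum_{t=1}^T\widehat P_K\bar Z_t\otimes\widehat P_K\bar Z_t,\qquad
B_T=\sum_{t=1}^T\widehat P_K\widetilde Z_t\otimes\widehat P_K\widetilde Z_t .
\]
The variance ratios $\hat\nu_1\le\cdots\le\hat\nu_K$ are the eigenvalues of the problem
\[
\hat\nu B_Tw=A_Tw,\qquad w\in\ran\widehat P_K .
\]
To describe their limit, take $W$ to be $q$-dimensional and set
\begin{equation}\label{eq:Wtilde}
\widetilde W(s)=J^\alpha\overline W_d(s)=W_{d+\alpha}(s)-\frac{s^\alpha}{\Gamma(\alpha+1)}\int_0^1W_d(r)\,dr .
\end{equation}

\begin{proposition}\label{prop:main}
Let Assumption~\ref{ass} hold, let $\alpha>0$, and let $K>q$ be an integer with $\lambda_{K-q}>0$. With probability tending to one, $A_T$ and $B_T$ are positive definite on $\ran\widehat P_K$. Moreover,
\[
T^{2\alpha}(\hat\nu_1,\ldots,\hat\nu_q)\dto(\nu_1,\ldots,\nu_q),\qquad
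T^{2\alpha}\hat\nu_j\pto\infty\quad(q<j\le K),
\]
where $\nu_1\le\cdots\le\nu_q$ are the eigenvalues of
\begin{equation}\label{eq:limit}
\left(\int_0^1\widetilde W(s)\widetilde W(s)'\,ds\right)^{-1}\int_0^1\overline W_d(s)\overline W_d(s)'\,ds .
\end{equation}
\end{proposition}

By Remark~\ref{rem:model}, this contains Proposition~4.2 of \cite{SS}, once the misprint described in Remark~\ref{rem:misprint} is corrected. Their conditions $\lambda_{K-q}>\lambda_{K-q+1}$ and $d<3/2$ are not needed, and neither are moments beyond the second.

\begin{remark}\label{rem:misprint}
In \cite{SS}, the last integrand in \eqref{eq:Wtilde} is printed with order $d+\alpha$ in place of $d$. The slip arises in the proof of their Lemma~A.1, where the normalized sample mean is given the limit $\int W_d$ in the first half and $\int W_{d+\alpha}$ in the second.

The printed version cannot hold. For $q=1$ it gives the limit $\Phi(W_d)$, where
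\[
\Phi(f)=\|\bar f\|^2\Big/\Big\|J^\alpha f-\Big(\int_0^1J^\alpha f\Big)J^\alpha1\Big\|^2 .
\]
Since $\int_0^1J^\alpha1=1/\Gamma(\alpha+2)\neq1$, the functional $\Phi$ is continuous and zero at the constant function $1$. The Gaussian element $W_d$ has full support in $\LL$, because its covariance $J^d(J^d)^*$ is injective. Hence $\Phi(W_d)$ falls in every neighborhood of zero with positive probability. However, \eqref{eq:ratio} and Lemma~\ref{lem:kernel} below give the deterministic bound $T^{2\alpha}\hat\nu_1\geq\|J^\alpha\|^{-2}+o(1)$.
\end{remark}

\begin{remark}
For $d<1$, the fractional functional central limit theorem in $D[0,1]$ requires more than two moments \cite{JN,WS}. This does not conflict with Proposition~\ref{prop:main}, whose proof uses weak convergence only in $L^2[0,1]$.
\end{remark}

\begin{remark}
The ingredients of the proof have precedents. The splitting of a difference of projections in Lemma~\ref{lem:proj} is standard in the perturbation theory of singular subspaces \cite{Wedin}. Principal components of integrated data are studied as functions of time by \cite{OW}. That stationary components are negligible against fixed functions of time underlies the methods of \cite{Bierens} and \cite{FP}, and Lemma~\ref{lem:stat} is an operator version of a fact about sample cross moments found in \cite{Hansen}. In Lemma~\ref{lem:trend}, the summation by parts follows \cite{WS}. The use of $L^p$ weak convergence for integral functionals appears in \cite{CK}, and the $L^2$ approximation of discrete weights in \cite{Mynbaev}. Our contribution is the reduction of the variance-ratio theorem to these elementary facts.
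\end{remark}

\subsection{Eigenvalue ratios}

Proposition~4.1 of \cite{SS} is an input to their proof of the variance-ratio theorem. Here it is a by-product.

\begin{corollary}\label{cor}
Under the conditions of Proposition~\ref{prop:main}, for $1\le j<K$, the ratio $\hat\mu_j/\hat\mu_{j+1}$ diverges in probability if $j=q$ and is $O_p(1)$ otherwise. In addition, $\widehat P_q\pto P$.
\end{corollary}

\section{Conclusion}\label{sec:concl}

The variance ratios are determined by the singular values of fractional integration on the span of the scores. Compactness removes the stationary scores, whichever directions in $\HH$ they come from and whatever their memory. This explains why neither an eigenvalue gap nor the value of $d_S$ plays a role. We have not revisited the results of \cite{SS} on the long-memory subspace or on local Whittle estimation.

Lemma~\ref{lem:proj} is a finite-sample bound in which $K$ enters only through the $K$-th singular value. It may therefore be a starting point for a theory in which $K$ grows with $T$.

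\appendix
\section{Mathematical appendix}\label{sec:app}

Define the data operator $G_T:\HH\to\LL$ and its two parts by
\[
G_Tv(s)=\langle\bar Z_{\lceil Ts\rceil},v\rangle,\qquad N_T=G_TP,\qquad S_T=G_T(I-P).
\]
Thus $N_T$ and $S_T$ are formed in the same way from $\bar U_t$ and $\bar V_t$, and $G_T^*G_T=\widehat C$. We use three projections on $\LL$:
\begin{itemize}
\item $\Pi_T$, onto the span of the scores $G_T\hat v_1,\ldots,G_T\hat v_K$;
\item $Q_T$, onto $\ran N_T$, the span of the demeaned trends;
\item $Q$, onto the span of the $q$ coordinates of $\overline W_d$.
\end{itemize}
If $q=0$, then $N_T$, $Q_T$ and $Q$ vanish, and we set $\sigma_q(N_T)=\infty$.

Let $J_T^\delta$ be the finite-rank integral operator on $\LL$ with kernel
\[
\kappa_T^\delta(s,r)=T^{1-\delta}\pi_{\lceil Ts\rceil-\lceil Tr\rceil}(\delta).
\]
It maps the step function $x_{\lceil Ts\rceil}$ to the step function $T^{-\delta}\Delta_+^{-\delta}x_{\lceil Ts\rceil}$.

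The first lemma is the core of the proof. The other three control the quantities that appear in it.

\begin{lemma}\label{lem:proj}
If $K>q$, $\sigma_K(G_T)>0$ and $\sigma_q(N_T)>0$, then for every bounded operator $J$ on $\LL$,
\[
\|J\Pi_T-JQ_T\|\le\frac{\|J(I-Q_T)S_T\|}{\sigma_K(G_T)}+\frac{\|J\|\,\|S_T\|}{\sigma_q(N_T)} .
\]
\end{lemma}

\begin{proof}
Write $\Pi_T-Q_T=(I-Q_T)\Pi_T-Q_T(I-\Pi_T)$. A unit vector in $\ran\Pi_T$ equals $G_Tv$ with $\|v\|\le1/\sigma_K(G_T)$, and $(I-Q_T)G_T=(I-Q_T)S_T$. This gives the first term. A unit vector in $\ran Q_T$ equals $G_Tv$ with $v\in\ran P$ and $\|v\|\le1/\sigma_q(N_T)$. Since $\rank N_T\le K$,
\[
\|(I-\Pi_T)G_T\|=\sigma_{K+1}(G_T)\le\|G_T-N_T\|=\|S_T\| .
\]
Hence $\|Q_T(I-\Pi_T)\|=\|(I-\Pi_T)Q_T\|\le\|S_T\|/\sigma_q(N_T)$, which gives the second term.
\end{proof}

\begin{lemma}\label{lem:stat}
Under Assumption~\ref{ass}, $\sup_T\|S_T\|<\infty$ almost surely. If $R_T$ are random compact operators on $\LL$ that converge in distribution, then $\|R_TS_T\|\pto0$.
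\end{lemma}

\begin{proof}
We have $\|S_T\|^2\le T^{-1}\sum_{t\le T}\|V_t\|^2$ and $S_T^*f=\int_0^1f(s)\bar V_{\lceil Ts\rceil}\,ds$. By the ergodic theorem, on an event of probability one, $\sup_T\|S_T\|<\infty$ and $S_T^*1_{[0,r]}\to0$ for every $r$. These indicators span a dense subspace, so on that event $S_T^*f\to0$ for all $f\in\LL$. Hence $\|RS_T\|=\|S_T^*R^*\|\to0$ for every $R$ of finite rank.

The maps $R\mapsto\|RS_T\|$ have a common Lipschitz constant. The convergence therefore extends to all compact $R$, and is uniform on compact subsets of the separable Banach space of compact operators. By Prokhorov's theorem, such a subset can be chosen to contain $R_T$ with probability arbitrarily close to one, uniformly in $T$.
\end{proof}

\begin{lemma}\label{lem:kernel}
For $\delta>0$, $\|J_T^\delta-J^\delta\|\to0$, and so $J^\delta$ is compact. For $\delta>1/2$, $\kappa_T^\delta(s,r)\to k_\delta(s-r)$ in $L^2([0,1]^2)$.
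\end{lemma}

\begin{proof}
We have $|\kappa^\delta_T(s,r)-k_\delta(s-r)|\le g_T(s-r)$, where, for $|u|<1$,
\[
g_T(u)=\max\{|T^{1-\delta}\pi_j(\delta)-k_\delta(u)|:\ j\in\mathbb Z,\ |j-Tu|<1\}.
\]
Stirling's formula gives $g_T(u)\to0$ for $u\ne0$. Any $j\geq0$ in the maximum satisfies $|u|\le(j+1)/T\le2$, so $g_T(u)\le C(1+|u|^{\delta-1})$. By dominated convergence, $g_T\to0$ in $L^1(-1,1)$, and also in $L^2(-1,1)$ if $\delta>1/2$. The second claim follows at once. The first follows from Young's inequality, $\|J_T^\delta-J^\delta\|\le\|g_T\|_{L^1}$.
\end{proof}

\begin{lemma}\label{lem:trend}
Let Assumption~\ref{ass} hold with $q\geq1$. Then $\rank Q=q$ almost surely, $Q_T\dto Q$, and for $j\le q$, $T^{1/2-d}\sigma_j(N_T)$ converges in distribution to a strictly positive limit.
\end{lemma}

\begin{proof}
Identify $\ran P$ with $\mathbb R^q$. The matrix $\Omega=(P\Psi C_\varepsilon\Psi^*P)^{1/2}$ is invertible, and $\xi_t=\Omega^{-1}P\Psi\varepsilon_t$ is i.i.d.\ with identity covariance. Put $e_t=X_t-\Psi\varepsilon_t$ and $w_T(r)=T^{1/2}\xi_{\lceil Tr\rceil}$. Then
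\begin{equation}\label{eq:split}
u_T(s):=T^{1/2-d}\Omega^{-1}U_{\lceil Ts\rceil}=J_T^dw_T(s)+T^{1/2-d}\Omega^{-1}P\Delta_+^{-d}e_{\lceil Ts\rceil}.
\end{equation}
We first show that $u_T\dto W_d$ in $L^2([0,1];\mathbb R^q)$.

\smallskip
\emph{The first term.} Fix $m$. The function $J_m^dw_T$ is a fixed linear function of the integrals of $w_T$ over the intervals $((i-1)/m,i/m]$, $i\le m$. By the central limit theorem, these converge jointly to the increments of $W$. Thus $J_m^dw_T\dto\int\kappa_m^d(\cdot,r)\,dW(r)$. As $m\to\infty$, this limit tends to $W_d$ in mean square, by Lemma~\ref{lem:kernel} and the It\^o isometry. Orthogonality and the Cauchy--Schwarz inequality give $\E\|\int fw_T\|^2\le q\|f\|^2$ for $f\in\LL$, and so
\[
\E\|J_T^dw_T-J_m^dw_T\|^2\le q\,\|\kappa_T^d-\kappa_m^d\|_{L^2}^2\to0\qquad(m,T\to\infty).
\]
The approximation theorem yields $J_T^dw_T\dto W_d$.

\smallskip
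\emph{The second term.} Let $\theta_i=\sum_{j>i}\psi_j$ for $i\ge0$ and $\theta_i=0$ for $i<0$. Then $\|\theta_i\|\to0$ and
\[
e_1+\cdots+e_n=\sum_{i\ge0}(\theta_{i-n}-\theta_i)\varepsilon_{n-i}.
\]
For $i\geq2n$, use $\|\theta_{i-n}-\theta_i\|^2\le n\sum_{i-n<j\le i}\|\psi_j\|^2$. By orthogonality and Assumption~\ref{ass}(b),
\[
\rho_n^2:=\E\|e_1+\cdots+e_n\|^2\le C\sum_{i<2n}\|\theta_i\|^2+Cn^2\sum_{j>n}\|\psi_j\|^2=o(n).
\]
Write $\pi_n=\pi_n(d)$, and note that $|\pi_n-\pi_{n-1}|=|d-1|\pi_{n-1}/n\le Cn^{d-2}$. Summation by parts, stationarity and Minkowski's inequality give
\[
\big(\E\|\Delta_+^{-d}e_t\|^2\big)^{1/2}\le\pi_t\rho_t+\sum_{n=1}^t|\pi_n-\pi_{n-1}|\rho_n=o(t^{d-1/2}),
\]
because $d>1/2$. The expected squared norm of the second term in \eqref{eq:split} is thus $T^{-2d}\sum_{t\le T}o(t^{2d-1})=o(1)$. Hence $u_T\dto W_d$ and $\bar u_T\dto\overline W_d$.

\smallskip
\emph{The span.} The coordinates of $\overline W_d$ are independent centered Gaussian elements of $\LL$ with covariance $(DJ^d)(DJ^d)^*$, where $Df=\bar f$. This covariance has infinite rank, since $J^d$ maps $s^n$ to a nonzero multiple of $s^{n+d}$. Each coordinate therefore lies in a given finite-dimensional subspace with probability zero. Conditioning on the other coordinates shows that they are almost surely linearly independent.

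Now $N_Tv=T^{d-1/2}\,\bar u_T'\,\Omega Pv$, so $Q_T$ projects onto the span of the coordinates of $\bar u_T$. The projection onto the span of $q$ functions is continuous in those functions wherever they are linearly independent. The continuous mapping theorem gives $Q_T\dto Q$. It also shows that $T^{1-2d}\sigma_j(N_T)^2$ converges in distribution to the $j$-th largest eigenvalue of the positive definite matrix $\Omega(\int\overline W_d\overline W_d')\Omega$.
\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Write $J_T=J_T^\alpha$ and $J=J^\alpha$. By Lemmas~\ref{lem:kernel} and~\ref{lem:trend}, $J_T\to J$, $Q_T\dto Q$ and $\sigma_q(N_T)\pto\infty$. Lemma~\ref{lem:stat} then gives
\begin{equation}\label{eq:small}
\|S_T\|=O_p(1),\qquad\|J_TS_T\|\pto0,\qquad\|Q_TS_T\|\pto0 .
\end{equation}

We first bound $\sigma_K(G_T)$ from below. On the event $\sigma_q(N_T)>0$, choose $h_1,\ldots,h_q\in\ran P$ whose images under $G_T$ are orthonormal. Their norms are at most $1/\sigma_q(N_T)$. Since $\lambda_{K-q}>0$, there are fixed $h_{q+1},\ldots,h_K\in\ran(I-P)$ for which the variables $\langle V_t,h_j\rangle$ are uncorrelated with unit variance. By the ergodic theorem, $\langle G_Th_i,G_Th_j\rangle\to1\{i=j\}$ almost surely for $i,j>q$. For $i\le q<j$,
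\[
|\langle G_Th_i,G_Th_j\rangle|\le\|Q_TS_T\|\,\|h_j\|\pto0 .
\]
Let $F_T:\mathbb R^K\to\HH$ have columns $h_1,\ldots,h_K$. We have shown that $(G_TF_T)^*G_TF_T\pto I_K$ and $\|F_T\|\le C+o_p(1)$. By \eqref{eq:sv}, there is $c>0$ such that
\begin{equation}\label{eq:lower}
\mathbb P\{\sigma_K(G_T)\geq c\}\to1 .
\end{equation}

Next, for $v\in\ran\widehat P_K$,
\[
\langle A_Tv,v\rangle=T\|G_Tv\|^2,\qquad\langle B_Tv,v\rangle=T^{1+2\alpha}\|J_TG_Tv\|^2 .
\]
On the event in \eqref{eq:lower}, $G_T$ maps $\ran\widehat P_K$ bijectively onto $\ran\Pi_T$. Both forms are then positive definite, since $\Delta_+^{-\alpha}$ is triangular with unit diagonal. The min--max principle, with the substitution $f=G_Tv$, gives
\begin{equation}\label{eq:ratio}
T^{2\alpha}\hat\nu_j=\sigma_j(J_T\Pi_T)^{-2},\qquad j=1,\ldots,K .
\end{equation}
Likewise, the two matrices in \eqref{eq:limit} represent the forms $\|Jf\|^2$ and $\|f\|^2$ for $f=a'\overline W_d$, $a\in\mathbb R^q$. They are almost surely positive definite, because $\rank Q=q$ and $J$ is injective. Hence $\sigma_j(JQ)=\nu_j^{-1/2}>0$ for $j\le q$, while $\sigma_j(JQ)=0$ for $j>q$.

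Finally, Lemma~\ref{lem:proj}, \eqref{eq:small} and \eqref{eq:lower} give $\|J_T\Pi_T-J_TQ_T\|\pto0$, and therefore
\[
J_T\Pi_T\dto JQ .
\]
By \eqref{eq:sv}, the first $K$ singular values converge jointly in distribution. Both limits now follow from \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $\hat\mu_j=\sigma_j(G_T)^2$ and $|\sigma_j(G_T)-\sigma_j(N_T)|\le\|S_T\|=O_p(1)$. For $j\le q$, Lemma~\ref{lem:trend} shows that $T^{1-2d}\hat\mu_j$ has a strictly positive limit in distribution. For $q<j\le K$, \eqref{eq:lower} gives $c^2\le\hat\mu_j\le\|S_T\|^2$ with probability tending to one. This proves the claims about the ratios.

For $j\le q$, the identity $\hat\mu_j(I-P)\hat v_j=S_T^*G_T\hat v_j$ gives $\|(I-P)\hat v_j\|\le\|S_T\|\hat\mu_j^{-1/2}\pto0$. Since $\widehat P_q$ and $P$ both have rank $q$,
\[
\|\widehat P_q-P\|^2\le\operatorname{tr}\big[(\widehat P_q-P)^2\big]=2\sum_{j\le q}\|(I-P)\hat v_j\|^2\pto0 .\qedhere
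\]
\end{proof}

\end{document}
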